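\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bE}{\mathbf E}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
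\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Grow}{\textnormal{\textsc{Grow}}}
\newcommand{\Compress}{\textnormal{\textsc{Compress}}}

\title{Learning Every Invariant Polynomial Model at Its\\ Parameter Count, Exactly and Agnostically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can an efficient algorithm learn a structured target from about as many samples as it has parameters? We show that this is possible for \emph{every} semialgebraic family of bounded-degree polynomials that is closed under linear substitutions of the input. Such families include hierarchical polynomials of several arbitrary polynomial features, deep polynomial networks, and forms of bounded strength. The inputs may follow any unknown distribution whose density is within constant factors of the Gaussian density.

From a number of samples proportional to the dimension of the family, a polynomial-time algorithm achieves
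\begin{itemize}
\item exact recovery at a geometric rate, even if an adversary replaces a constant fraction of the labels, and
\item error within a constant factor of the best member of the family when the labels are arbitrary.
\end{itemize}
The sample size is optimal for exact recovery up to a constant factor. It depends neither on the accuracy nor on any condition number of the target. Thus no such family has a statistical--computational gap for exact recovery. The main tool is a dimension-free compression theorem: any polynomial close to the family can be rebuilt from boundedly many low-degree features at a constant-factor loss in error.
\end{abstract}

\section{Introduction}

A leading explanation for the benefit of depth is that a learner can first extract a few nonlinear features and then fit a simple function of them. Fu, Wang, Nichani and Lee \cite{FWNL} made this precise for targets $g(x^\top A_1x,\dots,x^\top A_rx)$ with a polynomial link $g$. Their three-layer network learns such a target from $\widetilde O(d^4)$ samples, provided that the features are balanced and the link has a well-conditioned expected Hessian and almost no linear part. They asked whether $O(d^2)$ samples suffice, and whether several features of higher degree can be learned.

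Both questions are instances of a larger one. The number $d^2$ is the order of the parameter count of this class. The class itself is purely algebraic, since it is preserved by every linear change of the input. The conditions on balance and conditioning are not preserved, and they exclude the targets in which features are weak, nearly dependent, or cancel one another. We therefore ask:
\begin{center}
\emph{Is \textbf{every} linearly invariant polynomial model efficiently learnable from a number of samples proportional to its \textbf{parameter count}, to any accuracy and with no condition on the target?}
\end{center}

\subsection{Main Contributions}
We answer this question affirmatively.
\begin{itemize}
\item \textbf{Exact and Agnostic Learning at the Parameter Count.} For every invariant model $\cM$, one set of $O(\dim\cM_d)$ random inputs serves all targets and all accuracies (Theorem~\ref{thm:main}). Each round of the algorithm halves the error until it reaches a constant multiple of the noise level. A constant fraction of the labels may be arbitrary. No parametrization of the model is needed.

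\item \textbf{Stable Compression of Nonlinear Features.} Every member of a model with $O(d^q)$ parameters is a bounded sum of products of features of degree at most $q$, with \emph{no large cancellations}. Moreover, any polynomial at distance $\eps$ from the model can be efficiently replaced by a polynomial in boundedly many such features, with error $O(\eps)$ (Theorem~\ref{thm:compress}). All constants are independent of the dimension and the target. This is an analogue of the truncated singular value decomposition for nonlinear features.
\end{itemize}
Our algorithm uses spectral steps and least squares, not gradient descent. Its constants depend on the model and are not explicit.

\subsection{Related Works}
\paragraph{Kernel Methods.} Rotation-invariant kernels need on the order of $d^D$ samples to learn a degree-$D$ component of the target, whatever its structure \cite{GMMM}.

\paragraph{Learning Linear Features.} Two-layer networks learn polynomials of a few linear features under a Hessian condition \cite{DLS}. The closest predecessor of Theorem~\ref{thm:main} is due to Chen and Meka \cite{CM}. They learn such polynomials from $d\operatorname{polylog}(d)\log^2(1/\eps)$ noiseless Gaussian samples, times a constant that depends on a non-degeneracy parameter of the target. We borrow their idea that large labels reveal relevant directions. Label transformations are studied in general in \cite{DPLB,DLB}.

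\paragraph{Learning Nonlinear Features.} Three-layer networks learn one balanced quadratic feature from $\widetilde O(d^4)$ samples \cite{NDL}, and one degree-$q$ feature from a restricted class from $\widetilde O(d^q)$ samples \cite{WNL}. Several quadratic features are treated in \cite{FWNL}. Tabanelli et al.\ \cite{TDPK} propose a spectral method for a growing number of random Hermite features, whose recovery step remains conjectural. Diakonikolas et al.\ \cite{DKMRT} learn intersections of $k$ quadratic thresholds in time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$.

\paragraph{Structure of Polynomials.} Gaussian polynomials decompose approximately into well-behaved pieces \cite{Kane,DS}. We use a limiting form of this fact, which is known from \cite{HMP,Jones}, and include a short derivation. In algebraic geometry, Draisma \cite{Draisma} and Bik, Draisma, Eggermont and Snowden \cite{BDE,BDES} showed that invariant varieties of tensors are built from tensors of lower order. The qualitative classification of models is essentially theirs, as is the device of differentiating an equation of the variety. Our contribution to this theory is stability, with constants that do not deteriorate near singular points. The choice of derivative that achieves it is modeled on the maximal-volume principle for matrices \cite{GT}. Relative-error approximation of tensors by linear factors was obtained in \cite{SWZ}.

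\section{Preliminaries}
\subsection{Notations}
For functions, $\|\cdot\|_r$ is the $L^r$ norm under the standard Gaussian measure, and $\|\cdot\|=\|\cdot\|_2$. Bold letters denote tensors, viewed as multilinear forms, and $\|\bT\|$ is the Frobenius norm. The map $\clip_A$ truncates a number to $[-A,A]$. Constants, including those hidden by $O(\cdot)$ and $\Theta(\cdot)$, may depend on the model and on the number $\Lambda$ below. They never depend on $d$, the target or the accuracy, and the value of $C$ may change between lines. Running time counts real arithmetic operations and Gaussian draws, and an $N\times N$ singular value decomposition costs $O(N^3)$.

\subsection{Problem Setup}
\paragraph{Data distribution} We observe pairs $(x_i,y_i)_{i\le n}$, with inputs drawn independently from an unknown distribution $\mu$ on $\RR^d$.
\begin{assumption}\label{as:mu}
The density of $\mu$ with respect to $\mathcal N(0,I_d)$ takes values in $[1/\Lambda,\Lambda]$.
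\end{assumption}

\paragraph{Target function} The target is an arbitrary member of a model.
\begin{definition}[Invariant polynomial model]
A \emph{model} of degree $D$ is a sequence $\cM=(\cM_d)_{d\ge1}$, where $\cM_d$ is a nonempty semialgebraic set of real polynomials of degree at most $D$ in $d$ variables, such that
\[
f\in\cM_d,\quad A\in\RR^{d\times m}\quad\Longrightarrow\quad f(A\,\cdot)\in\cM_m .
\]
Its \emph{parameter count} is $\dim\cM_d$. Its \emph{feature degree} is the least integer $q\ge0$ such that $\liminf_{m}\dim\cM_m/m^{q+1}=0$.
\end{definition}
The parameter count is nondecreasing in $d$. Throughout, we fix a model $\cM$ with a nonconstant member. Restricting that member to a line gives a nonconstant $g$ with $g(\langle a,\cdot\rangle)\in\cM_d$ for all $a$. Hence $\dim\cM_d\ge d$ and $1\le q\le D$. We write
\[
\cC_s=\{g(u_1,\dots,u_s):\ \deg g\le s,\ \deg u_i\le q\}
\]
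for the \emph{hierarchical polynomials} of size $s$. They form a model with $\Theta(d^q)$ parameters.

\begin{remark}
Hierarchical polynomials include phase retrieval and multi-index polynomials ($q=1$), and the targets of \cite{FWNL} ($q=2$). They include polynomial networks of fixed depth with an arbitrarily wide first layer of degree $q$ and later layers of bounded width. The degree-$D$ forms $\sum_{i\le s}a_ib_i$ with nonconstant forms $a_i,b_i$, said to have \emph{strength} at most $s$, are also a model. A model may be given implicitly, as with the polynomials whose Hessian has rank at most $s$ everywhere.
\end{remark}

\paragraph{Training algorithm} Each round of Algorithm~\ref{alg} has two stages. The first learns new features for the current residual. The second brings the number of features back down to a fixed constant. All rounds use the same data. The output lies in some fixed $\cC_s$, so it is a three-layer network with polynomial activations and hidden widths $O(d^q)$ and $O(1)$.

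\begin{algorithm}[h]
\caption{Grow and compress}\label{alg}
\KwIn{samples $(x_i,y_i)_{i\le n}$, number of rounds $T$}
$\hat f\leftarrow0$\;
\For{$t=1$ \KwTo $T$}{
$\sigma\leftarrow$ the median of $|y_i-\hat f(x_i)|$, leaving the loop if $\sigma=0$\;
Stage 1: $\hat F\leftarrow\Grow$ applied to the labels $(y_i-\hat f(x_i))/\sigma$\;
Stage 2: $\hat f\leftarrow\Compress(\hat f+\sigma\hat F)$\;}
\Return $\hat f$\;
\end{algorithm}

\subsection{Technical Background: Analysis in Gaussian Space}
A nonzero polynomial $P$ of degree at most $k\ge1$ satisfies, for $r\ge2$, $t>0$ and standard Gaussian inputs,
\begin{equation}\label{eq:gauss}
\|P\|_r\le(r-1)^{k/2}\|P\|,\qquad
\EE\|\nabla^jP\|^2\le k^j\|P\|^2,\qquad
\Pr\big[|P|\le t\|P\|\big]\le Ckt^{1/k}.
\end{equation}
The first bound is hypercontractivity \cite{Janson}, the second follows from the Hermite expansion, and the third is the Carbery--Wright inequality \cite{CW}.

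Let $\cH_j$ be the span of the Hermite polynomials of degree exactly $j$. For a tensor $\bU$ of order $j$, let $\mathsf H(\bU)\in\cH_j$ be the element with leading form $\bU(x,\dots,x)$. Then $\|\mathsf H(\bU)\|\le\sqrt{j!}\,\|\bU\|$. For $u\in\cH_a$ and $v\in\cH_b$, the \emph{Wick product} $u\diamond v$ is the projection of $uv$ onto $\cH_{a+b}$. The Hermite generating function gives
\begin{equation}\label{eq:wick}
u\diamond v=\sum_{r\ge0}\frac{(-1)^r}{r!}\langle\nabla^ru,\nabla^rv\rangle,
\end{equation}
where the tensor inner product is taken pointwise. The linear map $u\otimes v\mapsto u\diamond v$ has norm $\binom{a+b}{a}^{1/2}$. So for $a,b\le q$ and any $w\in L^2$,
\begin{equation}\label{eq:hs}
\text{the form }(u,v)\mapsto\EE[w\,(u\diamond v)]\text{ has Hilbert--Schmidt norm at most }2^q\|w\|.
\end{equation}

\section{Main results}

\begin{theorem}[Learning at the parameter count]\label{thm:main}
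There are constants $C,\alpha>0$, depending only on $\cM$ and $\Lambda$, such that the following hold under Assumption~\ref{as:mu}.
\begin{enumerate}
\item[(a)] The parameter count satisfies $\dim\cM_d=\Theta(d^q)$.
\item[(b)] Let $n\ge C\dim\cM_d$. With probability at least $1-3/d$, the inputs have the following property. Take any $f\in\cM_d$, any $\Delta\ge0$, and any labels with $|y_i-f(x_i)|\le\Delta$ for all but $\alpha n$ indices. For every $T\ge1$ and $\theta\in(0,1)$, Algorithm~\ref{alg} can be run in time $O(Tnd^{2q}\log^2(2T/\theta))$ so that, with probability at least $1-\theta$ over its own coins,
\[
\|\hat f-f\|\le\max\big\{2^{-T}\|f\|,\ C\Delta\big\}.
\]
\item[(c)] Let $n<\dim\cM_d$. For every measurable estimator, there is $f\in\cM_d$ that it recovers exactly from $n$ noiseless samples with probability zero.
\end{enumerate}
\end{theorem}
The proofs of the theorem and its corollaries are completed in Appendix~\ref{app:gen}.

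\paragraph{Exact recovery and optimality} For $\Delta=0$, the iterates converge to $f$ on a fixed sample, even with $\alpha n$ corrupted labels. By (c), unlimited computation can save only a constant factor in the sample size. The target and the corruptions may be chosen after seeing the inputs.

\paragraph{Agnostic learning} The labels need not come from the model.
\begin{corollary}\label{cor:agn}
Let the samples be drawn independently from any law of $(x,y)$ with input marginal $\mu$ and $\EE y^2<\infty$. Let $n\ge C\dim\cM_d$. For each $f\in\cM_d$, with probability at least $1-4/d-\theta$,
\[
\EE(y-\hat f(x))^2\le C\,\EE(y-f(x))^2+C\,4^{-T}\,\EE y^2 .
\]
\end{corollary}

\paragraph{Comparison with previous works} Even for $q=1$, Theorem~\ref{thm:main} removes the logarithmic factors, the dependence on the accuracy and the non-degeneracy parameter from the sample bound of \cite{CM}, and it tolerates adversarial noise. For the spherical inputs of \cite{FWNL}, whose error bound contains a term of order $d^{-1/6}$, it gives the following.
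\begin{corollary}\label{cor:sphere}
Fix $r$ and $p$. Let $f=g(x^\top A_1x,\dots,x^\top A_rx)$, with arbitrary symmetric $A_i$ and an arbitrary polynomial $g$ of degree at most $p$. From $O(d^2)$ noiseless samples uniform on the sphere of radius $\sqrt d$, one can learn $f$ to any relative $L^2$ error $\eps$ on the sphere, in time $\operatorname{poly}(d,\log(1/\eps))$ and with probability at least $0.99-3/d$.
\end{corollary}

\paragraph{Transfer learning} In general the target does not determine its features. Under the two conditions below, exact recovery yields features that can be reused. For large $d$, both conditions follow from the assumptions of \cite{FWNL} on the $A_i$ and on $g$.
\begin{corollary}\label{cor:transfer}
Let $f$ have the form in Corollary~\ref{cor:sphere}. Suppose that $\partial_1g,\dots,\partial_rg$ are linearly independent, and that $\sum_ic_iA_i$ has rank at least $r(r+1)$ for all $c\ne0$. There is a random linear map, sending a polynomial $\hat f$ of bounded degree to $O(1)$ features of degree at most two, with the following property almost surely. Each $x^\top A_ix$ is within $C_f\|\hat f-f\|$ of a quadratic polynomial in these features. Here $C_f<\infty$ depends on $f$ and on the map, but not on $\hat f$.
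\end{corollary}
The features are gradients and Hessians of $\hat f$ at $O(1)$ points. So under Assumption~\ref{as:mu}, any other link of degree $p$ can be learned to any accuracy by least squares on $O(1)$ new noiseless samples (Lemma~\ref{lem:ls}). The constant $C_f$ affects only the number of pretraining rounds.

\paragraph{Stable compression} The next theorem is what frees the sample size from the accuracy and from condition numbers. Let $\cW_K$ be the set of sums of at most $K$ terms $c\,u_1\cdots u_l$, where $|c|\le K$, each $u_i$ is a unit vector in some $\cH_{k_i}$ with $1\le k_i\le q$, and $\sum_ik_i\le D$. The empty product is allowed.

\begin{theorem}[Stable compression]\label{thm:compress}
There is a constant $K$, depending only on $\cM$, such that:
\begin{enumerate}
\item[(a)] Every nonzero $f\in\cM_d$ satisfies $f/\|f\|\in\cW_K$.
\item[(b)] Given any polynomial $h$ of degree at most $D$, a randomized procedure \Compress{} returns $g\in\cC_K$ of degree at most $D$. With probability at least $1-\theta$,
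\[
\|h-g\|\le K\dist(h,\cM_d).
\]
It uses $O(d^q\log^2(2/\theta))$ evaluations of $h$ and $O(d^{2q}\log^2(2/\theta))$ further operations.
\end{enumerate}
\end{theorem}
Part (a) needs proof even when $\cM=\cC_s$. A given representation may contain enormous cancellations, as in $((u+\delta v)^2-u^2)/\delta$. Removing them can require additional terms, since the set of forms of a given strength need not be closed \cite{BBOV}.

\section{Proof Roadmap of Theorem \ref{thm:main}}
Compression keeps the residual $f-\hat f$ inside one fixed model. By Theorem~\ref{thm:compress}(a), the normalized residual then has a bounded representation, however small the residual is. Stage 1 learns any such function to a small constant error, and Stage 2 loses only a fixed factor. A uniform law of large numbers lets every round reuse the sample.

\subsection{Stage 1: Growing the Features}
Let $F$ be the normalized residual. The procedure \Grow{} has an integer parameter $R$. It maintains a list $U$ of features, initially empty. Each feature has norm at most one and lies in some $\cH_j$ with $1\le j\le q$. For $t=1,\dots,R$ it appends the following elements, all computed from the list as it stood at the start of step $t$.
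\begin{enumerate}
\item \emph{Detect.} For each monomial $\psi$ of degree at most $t$ and each $1\le j\le q$, it estimates the form $(u,v)\mapsto\EE_\mu[\psi(F,U)\,(u\diamond v)]$ on $\cH_j\times\cH_j$. It appends the top $t$ left singular vectors of the estimate.
\item \emph{Factor.} For each $w\in U$ of degree $j$ and each $0<a<j$, it appends the top $t$ left singular vectors of the known form $(u,v)\mapsto\langle w,u\diamond v\rangle$ on $\cH_a\times\cH_{j-a}$. The inner product is the Gaussian one.
\item \emph{Multiply.} For all $u,v\in U$ whose degrees sum to at most $q$, it appends $2^{-q}u\diamond v$.
\end{enumerate}
If there are fewer than $t$ singular vectors, we pad with zeros. Thus the length of the list after step $t$, and the degree assigned to each position, depend only on $q$ and $t$.

Finally, consider the finitely many polynomials $G$ in the features that have weighted degree at most $D$ and coefficients $a/b$ with integers $|a|\le R$ and $1\le b\le R$. Here each feature is weighted by its degree. \Grow{} returns the $\hat F=G(U)$ that minimizes an estimate of $\EE_\mu(F-G(U))^2$. All estimates are clipped sample averages, specified in Appendix~\ref{app:main}.

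\begin{proposition}[Constant-accuracy learning]\label{prop:grow}
For all $K$ and $\eta>0$ there is $R$, independent of $d$ and $\mu$, with the following property. If $F\in\cW_K$ and every estimate has error at most $1/R$ (in operator norm for the forms), then $\|\hat F-F\|\le\eta$.
\end{proposition}
The proof is in Appendix~\ref{app:grow}.

\paragraph{Universality without balanced features} Balanced quadratic features are nearly Gaussian, which is the basis of the analysis in \cite{FWNL}. Arbitrary features are not. Along any sequence of instances, however, they become polynomials in independent Gaussian variables, which we call primitives. The last two steps of \Grow{} split each detected feature into its primitives. If $F$ depends on primitives that have not been found, then weighting by a high power of $F$ changes their second moments, and the first step notices.

\subsection{Stage 2: Compressing the Features}\label{sec:stage2}
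We compress one degree at a time, so the main work concerns a single tensor $\bS$ of order $k$. We call its $k$ arguments \emph{legs}. A \emph{slice} is obtained by fixing the legs outside a nonempty set $B\subseteq[k]$, and it is \emph{proper} if $B\neq[k]$. A \emph{product} is a tensor $\bigotimes_{B\in\pi}\bU_B$, where $\pi$ is a partition of the legs and $\bU_B$ acts on the legs in $B$. Its norm is $\prod_B\|\bU_B\|$. It is a \emph{$q$-product} if every block has size at most $q$.

For vectors $Z=(z^l_a)_{l\le k,\,a\le m}$, let $\bS[Z]$ be the array with entries $\bS(z^1_{j_1},\dots,z^k_{j_k})$, $j\in[m]^k$. For a family $\cT$ of order-$k$ tensors in any dimensions, let $\cT[m]$ be the Zariski closure of the set of all arrays $\bT[Z]$ with $\bT\in\cT$. We call $\cT$ \emph{thin} if $\liminf_m\dim\cT[m]/m^{q+1}=0$.

\begin{proposition}[Stable tensor decomposition]\label{prop:tensor}
Let $\cT$ be thin.
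\begin{enumerate}
\item[(a)] There is $K$ such that every $\bT\in\cT$ is a sum of at most $K$ $q$-products, each of norm at most $K\|\bT\|$.
\item[(b)] There is $m$, and for each $\theta>0$ a constant $K$, with the following property. Let $\|\bS-\bT\|\le\eps$ for some $\bT\in\cT$ and $\eps>0$. Draw $m$ standard Gaussian vectors. With probability at least $1-\theta$, the tensor $\bS$ is within $K\eps$ of the span of the $q$-products whose factors are slices of $\bS$ at these vectors.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:compress}. With $q=k-1$, the proposition applies to tensors of bounded partition rank and to their limits.

\paragraph{Choosing the equation at the noise scale} For $k>q$, thinness gives a polynomial equation $Q(\bT[Z])=0$. Differentiating it once in each leg expresses a scalar multiple of $\bT$ through proper slices. The scalar may be tiny, so dividing by it can amplify the noise without bound. We first replace $Q$ by one of its partial derivatives, chosen from the dominant term of its Taylor expansion at scale $\eps$. For a determinant, this corresponds to keeping only the singular values above $\eps$. The equation appears only in the analysis. The algorithm just takes random slices and runs least squares.

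\section{Conclusions and Discussions}
\paragraph{Comparison with \cite{FWNL}} For efficient learners, we obtain the $O(d^2)$ sample size and the extension to higher-degree features that were asked for there, with no assumption on the features or the link. Their result has two advantages over ours: it concerns gradient descent on a standard network, and its dependence on $r$ is polynomial and explicit.

\paragraph{Conclusions} For linearly invariant polynomial models and near-Gaussian inputs, counting parameters gives the sample complexity of efficient exact recovery. Degenerate targets, high accuracy and a small constant fraction of corrupted labels cost only a constant factor in samples.

\paragraph{Future works} The constant $R$ comes from a compactness argument, and explicit bounds would be valuable. Our output may lie outside $\cM$, and we do not know whether a learner with output in $\cM$ can match Corollary~\ref{cor:agn}. It is also open whether gradient training with weight decay performs a compression like that of Theorem~\ref{thm:compress}.

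\appendix
\section{Approximation Theory of Feature Compression}\label{app:compress}

\subsection{Stable Elimination}
We use the notation of Section~\ref{sec:stage2}. Given $Z$, let $\bS_{B,j}$ be the slice of $\bS$ with each leg $l\notin B$ fixed at $z^l_{j_l}$.

\begin{lemma}\label{lem:elim}
Let $Q$ be a nonzero polynomial on $\RR^{[m]^k}$ such that $Q(\bT[Z])=0$ for all $Z$. In the following statements, $C$ depends only on $k$, $m$, $\deg Q$ and $\theta$.
\begin{enumerate}
\item[(a)] Let $\|\bS-\bT\|\le\eps$ with $\eps>0$. With probability at least $1-\theta$ over a standard Gaussian $Z$, there is a map $\Psi$, a linear combination of products of its arguments, with the following property. If tensors $\widetilde\bS_{B,j}$ satisfy $\|\widetilde\bS_{B,j}-\bS_{B,j}\|\le\lambda\eps$ for all proper slices, then
\[
\|\bS-\Psi(\widetilde\bS)\|\le C(1+\lambda)^k\eps .
\]
\item[(b)] For some $Z$, the tensor $\bT$ is a sum of at most $C$ terms $\bT_{B,j}\otimes\bR_{B,j}$, where $\bT_{B,j}$ is a proper slice, $\|\bT_{B,j}\|\le C\|\bT\|$ and $\|\bR_{B,j}\|\le C$. Each $\bR_{B,j}$ is a linear combination of at most $C$ products of proper slices of $\bT$.
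\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each multi-index $\beta$, let $a_\beta$ be the Gaussian $L^2$ norm of the polynomial $Z\mapsto(\partial^\beta Q)(\bS[Z])$. Taylor's formula gives
\[
0=Q(\bT[Z])=\sum_\beta\frac1{\beta!}(\partial^\beta Q)(\bS[Z])\,\big((\bT-\bS)[Z]\big)^\beta .
\]
Every entry of $(\bT-\bS)[Z]$ has $L^2$ norm at most $\eps$. By H\"older's inequality and \eqref{eq:gauss},
\begin{equation}\label{eq:a0}
a_0\le C\max_{|\beta|\ge1}\eps^{|\beta|}a_\beta .
\end{equation}
Fix a maximizer $\beta$ and put $a=a_\beta$. Since $Q$ is nonconstant, one of its derivatives of positive order is a nonzero constant, so $a>0$. Write $\partial^\beta Q=\partial_iP$, where $i\in[m]^k$ and $P$ is a derivative of $Q$ of order $|\beta|-1$.

By maximality and \eqref{eq:a0}, $(\partial^\gamma P)(\bS[Z])$ has $L^2$ norm at most $Ca\eps^{1-|\gamma|}$ for every $\gamma$, including $\gamma=0$. For $A\subseteq[k]$, let $\nabla_A$ take one gradient in each of the vectors $z^l_{i_l}$ with $l\in A$. Put $c=(\partial_iP)(\bS[Z])$. By \eqref{eq:gauss} and Markov's inequality, with probability at least $1-\theta$,
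\begin{equation}\label{eq:good}
|c|\ge a/C,\qquad
\big\|\nabla_A[(\partial^\gamma P)(\bS[Z])]\big\|\le Ca\eps^{1-|\gamma|}\quad\text{for all }A,\gamma .
\end{equation}

Applying $\nabla_B$ to entry $j$ of $\bS[Z]$ gives $\bS_{B,j}$ if $j$ agrees with $i$ on $B$, and zero otherwise. For any polynomial $P'$, the chain rule therefore reads
\begin{equation}\label{eq:chain}
\nabla_A[P'(\bS[Z])]=\sum_{\pi\vdash A}\ \sum_{\bj}\ (\partial_{\bj}P')(\bS[Z])\bigotimes_{B\in\pi}\bS_{B,j_B}.
\end{equation}
Here $\pi$ runs over the partitions of $A$, each entry $j_B\in[m]^k$ of $\bj=(j_B)_{B\in\pi}$ agrees with $i$ on $B$, and $\partial_\bj=\prod_B\partial_{j_B}$.

Take $A=[k]$ and $P'=P$. The partition with one block contributes $c\bS$. Define $\Psi$ so that the other partitions contribute $-c\Psi$ evaluated at the proper slices. Now keep the scalar coefficients in \eqref{eq:chain}, and replace each slice by $\widetilde\bS_{B,j}=\bS_{B,j}+\bE_{B,j}$, with $\bE_{[k],i}=0$. Expand the products, and group the terms by the blocks that receive a factor $\bE$. By \eqref{eq:chain} on the remaining legs,
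\[
c\big(\bS-\Psi(\widetilde\bS)\big)
=\sum_{A\subseteq[k]}\ \sum_{\pi\vdash A}\ \sum_{\bj}\ \Big(\bigotimes_{B\in\pi}\bE_{B,j_B}\Big)\otimes\nabla_{[k]\setminus A}\big[(\partial_\bj P)(\bS[Z])\big].
\]
By \eqref{eq:good}, each term has norm at most $(\lambda\eps)^{|\pi|}\cdot Ca\eps^{1-|\pi|}=C\lambda^{|\pi|}a\eps$. Dividing by $|c|$ proves (a).

(b) Take $\bS=\bT$, so that $a_0=0$. Among the $\beta$ of least order with $a_\beta\ne0$, choose one with $a=a_\beta$ largest. Define $P$, $i$ and $c$ as before. Then $P(\bT[Z])$ vanishes identically, and every $(\partial_jP)(\bT[Z])$ has $L^2$ norm at most $a$. Grouping \eqref{eq:chain} by the block that contains leg $1$ gives
\[
0=c\bT+\sum_{1\in B\subsetneq[k]}\ \sum_{j:\ j|_B=i|_B}\bT_{B,j}\otimes\nabla_{[k]\setminus B}\big[(\partial_jP)(\bT[Z])\big].
\]
With positive probability we have $|c|\ge a/C$, all these gradients have norm at most $Ca$, and all $\|\bT_{B,j}\|\le C\|\bT\|$. Let $\bR_{B,j}$ be the gradient divided by $-c$. By \eqref{eq:chain}, it has the stated form.
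\end{proof}

\subsection{Proof of Proposition \ref{prop:tensor}}
We use induction on $k$, over all thin families. Both parts are trivial for $k\le q$. Let $k>q$. Then $\dim\cT[m_0]<m_0^k$ for some $m_0$, so a single nonzero polynomial $Q$ vanishes on $\cT[m_0]$. Thus Lemma~\ref{lem:elim} applies to all of $\cT$ with the same constants.

Two kinds of families are thin. The slices of members of $\cT$ on a given set of legs form one, because their arrays are coordinate projections of arrays of $\cT$. The sums of a bounded number of $q$-products form another, because their arrays depend polynomially on $O(m^q)$ parameters.

(a) Apply Lemma~\ref{lem:elim}(b). By induction, every proper slice of $\bT$ has a decomposition of the required kind. Hence each $\bR_{B,j}$ is a sum of boundedly many $q$-products, so far with no control on their norms. It therefore lies in a fixed thin family of order less than $k$. A second use of the induction hypothesis writes it as a bounded sum of $q$-products of norm at most $C\|\bR_{B,j}\|\le C$. Multiplying the decompositions of $\bT_{B,j}$ and $\bR_{B,j}$ proves (a).

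(b) Draw $Z$ and apply Lemma~\ref{lem:elim}(a). By Markov's inequality, we may also assume that every $\bS_{B,j}$ is within $C\eps$ of $\bT_{B,j}$. Condition on $Z$, and apply the induction hypothesis to each proper slice with fresh Gaussian vectors. This gives tensors $\widetilde\bS_{B,j}$ within $C\eps$ of $\bS_{B,j}$, each a combination of $q$-products of slices of $\bS$. Then $\Psi(\widetilde\bS)$ is such a combination too, and it is within $C\eps$ of $\bS$. There are boundedly many failure events, and each can be made as unlikely as we wish by enlarging the constants. The number of vectors drawn does not depend on $\theta$. \qed

\subsection{Proof of Theorem \ref{thm:compress}}
Call a model \emph{small} if its feature degree is at most $q$. The models $\cM$ and $\cC_s$ are small. If $\cM'$ is small, then so is the model consisting of the members of $\cM'+\cC_s$ of degree at most a given bound.

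\begin{lemma}[Removing the leading form]\label{lem:peel}
Let $\cM'$ be small, and let $f\in\cM'_d$ have degree at most $k\le D$. There is $g\in\|\nabla^kf\|\cdot\cW_C$ with $\deg(f-g)<k$, where $C$ depends only on $\cM'$, $q$ and $D$.
\end{lemma}
\begin{proof}
For $k=0$ take $g=f$, with the convention that the zero polynomial has degree $-1$. For $k\geq1$, let $\cT$ be the family of constant tensors $\nabla^kf/k!$ arising from all such $f$. The array at $Z$ is a fixed linear function of $f(A\,\cdot)\in\cM'_{km}$, where the columns of $A$ are the vectors in $Z$. So $\dim\cT[m]\le\dim\cM'_{km}$. Since the parameter count is nondecreasing, $\cT$ is thin.

Decompose $\nabla^kf/k!$ by Proposition~\ref{prop:tensor}(a). Replace each $\bigotimes_B\bU_B$ by the polynomial $\prod_B\mathsf H(\bU_B)$, and normalize its factors. The sum $g$ has the same degree-$k$ part as $f$.
\end{proof}

\begin{lemma}[Least squares]\label{lem:ls}
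Let $V$ be a space of polynomials of bounded degree and bounded dimension, and let $h\in L^2$. For each $\theta>0$, least squares over $V$ on $O_\theta(1)$ random values of $h$ has error $O_\theta(\dist(h,V))$ with probability at least $1-\theta$. The inputs may follow any law satisfying Assumption~\ref{as:mu}.
\end{lemma}
\begin{proof}
Let $\|\cdot\|_{\rm e}$ be the empirical $L^2$ norm. By \eqref{eq:gauss} and Chebyshev's inequality for the entries of the Gram matrix, $\|v\|\le C\|v\|_{\rm e}$ on $V$ with probability $1-\theta/2$. Let $v^*\in V$ be closest to $h$. By Markov's inequality, $\|h-v^*\|_{\rm e}\le C\|h-v^*\|$ with probability $1-\theta/2$. The fitted $\hat v$ satisfies $\|\hat v-v^*\|_{\rm e}\le2\|h-v^*\|_{\rm e}$, and the claim follows.
\end{proof}

\paragraph{Part (a)} Apply Lemma~\ref{lem:peel} for $k=D,D-1,\dots,0$, each time to the remainder from the previous step. At every step the remainder lies in a fixed small model. By \eqref{eq:gauss}, its norm and the norm of its leading tensor are at most $C\|f\|$. Adding the pieces proves (a). The same proof applies to every small model of degree $D$. In particular, $\cM\subseteq\cC_s$ for some $s$.

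\paragraph{Part (b)} One run of \Compress{} sets $h_D=h$ and does the following for $k=D,\dots,0$.
\begin{enumerate}
\item Draw a standard Gaussian point $z$, and let $\bS=\nabla^kh_k(z)/k!$.
\item Draw $m_k$ Gaussian vectors, and compute the slices of $\bS$ of order at most $q$ at these vectors. Let $V$ be the span of their products.
\item Fit $\bS'\in V$ to $\bS$ by least squares on $O(1)$ Gaussian $k$-tuples of arguments.
\item Form $g_k$ from $\bS'$ by replacing each $\bigotimes_B\bU_B$ by $\prod_B\mathsf H(\bU_B)$. Set $h_{k-1}=h_k-g_k$.
\end{enumerate}
For $k=0$ this means $g_0=h_0(z)$. The run returns $g=\sum_kg_k$. The numbers $m_k$ are constants chosen below, so $g$ always lies in a fixed $\cC_K$ and has degree at most $D$.

Fix $\eps>\dist(h,\cM_d)$. We show by downward induction that $h_k$ is within $C\eps$ of some $f_k\in\cC_{s_k}$ of degree at most $k$, where $s_k$ is a constant. Each step is allowed failure probability $1/(2D+2)$. The case $k=D$ follows from (a).

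Assume the claim for $k$, and put $\bT=\nabla^kf_k/k!$. Applying \eqref{eq:gauss} and Markov's inequality to $h_k-f_k$ gives $\|\bS-\bT\|\le C\eps$. The tensor $\bT$ lies in a thin family determined by $s_k$, and we take $m_k$ from Proposition~\ref{prop:tensor}(b). The Frobenius norm of a tensor is its Gaussian $L^2$ norm as a multilinear form. So that proposition and Lemma~\ref{lem:ls} give $\|\bS'-\bT\|\le C\eps$.

The tensor $\nabla^kg_k/k!$ is the symmetrization of $\bS'$, and $\bT$ is symmetric. Hence $\|\nabla^k(f_k-g_k)\|\le C\eps$. Since $f_k-g_k$ lies in a fixed $\cC_s$, Lemma~\ref{lem:peel} shows that it is within $C\eps$ of some $f_{k-1}\in\cC_{s_{k-1}}$ of degree less than $k$. This completes the induction.

As $f_{-1}=0$, we obtain $\|h-g\|\le C\eps$ with probability at least $1/2$. The procedure does not use $\eps$, so we may let $\eps$ decrease to $\dist(h,\cM_d)$. To raise the success probability, make $O(\log(2/\theta))$ runs and keep the best. By \eqref{eq:gauss}, a median of means over $O(\log(2/\theta))$ Gaussian points estimates each $\|h-g\|^2$ within a factor of two.

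The tensor $\bS$ is never stored. Each of its values is a mixed directional derivative of $h_k$, which interpolation gives from $O(1)$ evaluations. A run needs $O(d^q)$ values, and evaluating any $g_k$ costs $O(d^q)$. This gives the stated cost. \qed

\section{Approximation Theory of Feature Growth}\label{app:grow}

\subsection{The Limit Algebra}
Fix dimensions $d_R$ for $R=1,2,\dots$, and take all limits along a nonprincipal ultrafilter. Consider sequences $(P_R)$ of polynomials on $\RR^{d_R}$ with bounded degree and bounded norm. Identify two sequences if their distance tends to zero, and put $\EE P=\lim\EE P_R$. By \eqref{eq:gauss}, the result is an algebra in which multiplication is $L^2$-continuous on each bounded range of degrees. It is the orthogonal sum of the Hilbert space ultraproducts $\overline\cH_j$ of the spaces $\cH_j$. The Wick product extends to it continuously.

For $j\ge1$, let $\cP_j$ be the set of elements of $\overline\cH_j$ orthogonal to every $u\diamond v$ with $u$ and $v$ of positive degree. Choose any orthonormal basis of each $\cP_j$, and call its elements \emph{primitives} of weight $j$.

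\begin{lemma}[cf.\ \cite{HMP,Jones}]\label{lem:limit}
The primitives have the joint moments of independent standard Gaussians. The Hermite monomials $H_\beta$ in the primitives of total weight $j$ form an orthogonal basis of $\overline\cH_j$, and $H_\beta\diamond H_\gamma=H_{\beta+\gamma}$.
\end{lemma}
\begin{proof}
We use the following theorem \cite{NP,PT}. Take finitely many sequences $\mathsf H(\bU_R)$, each with symmetric $\bU_R$ of a fixed order $j$, whose covariance matrix tends to the identity. Suppose that for $0<a<j$, the contraction of each $\bU_R$ with itself along $a$ legs tends to zero. Then the sequences converge jointly in law to independent standard Gaussians.

Let $\mathsf H(\bU_R)$ represent a primitive of weight $j$. Flatten $\bU_R$ into a matrix with $a$ legs on one side, where $0<a<j$. Its operator norm tends to zero, since otherwise its top singular vectors would define a Wick product correlated with the primitive. The contraction has norm at most this operator norm times $\|\bU_R\|$. So the theorem applies along a subsequence realizing any finitely many of the limits. Moments converge by \eqref{eq:gauss}, which proves the first claim.

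Let $\mathcal Q_j$ be the closed span of the monomials in the primitives of weight at most $j$. Clearly $\mathcal Q_j\subseteq\overline\cH_{\le j}$. Conversely, suppose that equality holds below $j$. If $u$ and $v$ have positive degrees summing to $j$, then $u\diamond v\in uv+\overline\cH_{<j}\subseteq\mathcal Q_j$. Also $\cP_j\subseteq\mathcal Q_j$, so $\mathcal Q_j=\overline\cH_{\le j}$. Thus $\overline\cH_j=\mathcal Q_j\ominus\mathcal Q_{j-1}$, which has the stated basis. Finally, $H_\beta H_\gamma-H_{\beta+\gamma}$ has lower weight than $H_{\beta+\gamma}$.
\end{proof}

\subsection{High Powers Detect Dependence}
The next lemma is an infinite-dimensional version of the filtering idea in \cite{CM}.
\begin{lemma}\label{lem:tail}
Let $\xi_1,\xi_2,\dots$ be finitely or countably many independent standard Gaussians. Let $\phi$ be an $L^2$ limit of polynomials in them of degree at most $D$, and let $1/\Lambda\le\rho\le\Lambda$. If $\EE[\rho\,\phi^n(\xi_i^2-1)]=0$ for all $i$ and all even $n$, then $\phi$ is constant.
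\end{lemma}
\begin{proof}
Suppose that the highest nonzero Hermite component of $\phi$ has degree $k\ge1$. Let $\phi_N=\EE[\phi\mid\xi_1,\dots,\xi_N]$. Some $\phi_{N_0}$ is a polynomial of degree $k$, whose leading form is nonzero at some unit vector $v$. For large $n$, the unit ball about $\sqrt n\,v$ has Gaussian measure at least $e^{-n}$, and $|\phi_{N_0}|$ is at least a constant times $n^{k/2}$ on it. So there is $c>0$ with $\|\phi\|_n\ge\|\phi_{N_0}\|_n\ge cn^{k/2}$ for large $n$.

Choose $N$ with $\|\phi-\phi_N\|\le c/4$. On the event $E=\{\sum_{i\le N}\xi_i^2\le2N\}$, the polynomial $\phi_N$ is bounded by some $C_N$. By hypercontractivity, for large $n$,
\[
\|\phi\mathbf 1_E\|_n\le C_N+\tfrac c4n^{k/2}\le\tfrac12\|\phi\|_n .
\]
So for large even $n$, the probability measure with density proportional to $\rho\phi^n$ gives $E$ mass at most $\Lambda^22^{-n}$. But each $\xi_i^2$ has mean one under this measure, so Markov's inequality gives $E$ mass at least $1/2$. This is a contradiction.
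\end{proof}

\subsection{Proof of Proposition \ref{prop:grow}}
Suppose that the proposition fails. Then for each $R$ there are $d_R$, $\mu_R$, $F_R\in\cW_K$ and a run with estimates accurate to $1/R$ whose output has error greater than $\eta$. Pass to the limit algebra. The targets define an element $F$. Each position in the list defines an element $w_l$, which we again call a feature. Let $W_j\subseteq\overline\cH_j$ be the closed span of the features of degree $j$, and put $\ell(P)=\lim\EE_{\mu_R}P_R$.

\paragraph{Step 1: closure properties} By \eqref{eq:hs}, each form in the Detect and Factor steps has bounded Hilbert--Schmidt norm. Its $(t+1)$-st singular value is therefore at most $C/\sqrt t$, where $C$ may depend on $\psi$ but not on $t$ or $R$. A given form is treated at every sufficiently late step $t$. When its first argument is orthogonal to the $t$ vectors appended at that step, its norm is at most $C/\sqrt t+2/R$. Take the limit in $R$, and then let $t\to\infty$. For $0<a<j\le q$ in (F) and (M), and $1\le j\le q$ in (D), we obtain:
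\begin{enumerate}
\item[(D)] $\ell(P\cdot(u\diamond u))=0$ for all $u\in\overline\cH_j\ominus W_j$ and all polynomials $P$ in $F$ and the features.
\item[(F)] Every feature of degree $j$ is orthogonal to $(\overline\cH_a\ominus W_a)\diamond\overline\cH_{j-a}$.
\item[(M)] $W_a\diamond W_{j-a}\subseteq W_j$. This follows from the Multiply step and continuity.
\end{enumerate}

\paragraph{Step 2: found and missing primitives} For $j\le q$, choose the basis of $\cP_j$ to consist of a basis of $\cP_j\cap W_j$, whose elements we call \emph{found}, and further elements, which we call \emph{missing}. We claim that every missing primitive of weight $j\le q$ is orthogonal to $W_j$.

Assume this for smaller weights, and let $w$ be a feature of degree $j$. By (F) and Lemma~\ref{lem:limit}, no Hermite monomial in the expansion of $w$ contains a missing primitive of weight less than $j$. Hence $w=w'+w''$, where $w'\in\cP_j$ and $w''$ lies in the closed span of Wick products of found primitives. By (M), $w''\in W_j$, and so $w'\in\cP_j\cap W_j$. Both parts are orthogonal to the missing primitives of weight $j$, which proves the claim.

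\paragraph{Step 3: the target uses only found primitives} Since $F_R\in\cW_K$, the element $F$ is a polynomial in finitely many elements of $\overline\cH_{\le q}$. So its expansion involves countably many primitives, all of weight at most $q$. This is where the absence of large cancellations is needed. The found primitives are also countable, because each $W_j$ is separable. Realize both sets as independent standard Gaussians on a probability space. By Lemma~\ref{lem:limit} and \eqref{eq:gauss}, this realization respects products and expectations of $L^2$ limits of bounded degree.

We have $|\ell(P)|\le\Lambda\|P\|$, so on this space $\ell(P)=\EE[\rho P]$ for some $\rho\in L^2$. We also have $\Lambda^{-1}\EE P^2\le\EE[\rho P^2]\le\Lambda\EE P^2$ for all polynomials $P$. Polynomials are dense in $L^4$, and therefore $1/\Lambda\le\rho\le\Lambda$.

Let $\xi$ be a missing primitive that occurs in $F$, and let $P$ be a polynomial in the found primitives. Found primitives are limits of linear combinations of features, and $\xi\diamond\xi=\xi^2-1$. So Step 2, (D) and continuity give $\EE[\rho F^nP\,(\xi^2-1)]=0$ for every $n$. Since $P$ is arbitrary,
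\[
\EE\big[\rho F^n(\xi^2-1)\ \big|\ \text{found primitives}\big]=0\quad\text{almost surely}.
\]
There are countably many pairs $(n,\xi)$. Hence Lemma~\ref{lem:tail} applies for almost every value of the found primitives, and $F$ does not depend on the missing ones.

\paragraph{Step 4: conclusion} Thus $F$ is an $L^2$ limit of polynomials of weighted degree at most $D$ in the found primitives, and hence in the features. Choose one such polynomial $G$ in the features, with rational coefficients and error less than $\eta/(2\Lambda)$. For a set of $R$ in the ultrafilter, $G$ is among the final candidates of run $R$ and has error less than $\eta/(2\Lambda)$ there. The output of that run then satisfies
\[
\|\hat F_R-F_R\|^2\le\Lambda\Big(\Lambda\cdot\frac{\eta^2}{4\Lambda^2}+\frac2R\Big).
\]
This is less than $\eta^2$ for large $R$, a contradiction. \qed

\section{Generalization Theory}\label{app:gen}
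\subsection{Uniform Concentration}
Let $\widehat\EE$ denote the average over the inputs $x_1,\dots,x_n$.
\begin{lemma}\label{lem:unif}
For all $s$ and $\delta>0$ there are $\alpha\in(0,1/10]$ and $C$ such that, if $n\ge Cd^q$, the following hold with probability at least $1-3/d$. For all $P\in\cC_s$, and all $u,v$ of degree at most $q$ and norm at most one:
\begin{enumerate}
\item[(i)] $|(\widehat\EE-\EE_\mu)\mathbf 1\{|P|\le1\}|\le\alpha$;
\item[(ii)] $|(\widehat\EE-\EE_\mu)[\clip_1(P)\,uv]|\le\delta$;
\item[(iii)] $n^{-1}\sum_{i\in I}u(x_i)^2\le\delta$ whenever $|I|\le3\alpha n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose below a large $B$, then a small $\alpha$, then a small $\delta'\le\alpha$.

We first use \cite[Corollary 2]{Tik}. It states that if $X\in\RR^N$ is centered and isotropic, its unit marginals have bounded eighth moments, and $n\ge2N$, then with probability at least $1-1/N$,
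\[
\|\widehat\EE XX^\top-I\|_{\rm op}\le C\Big(\max_i|X_i|^2/n+\sqrt{N/n}\Big).
\]
Apply it to the vector of normalized Hermite polynomials of degree at most $q$, whitened under $\mu$ and multiplied by an independent random sign. Here $d\le N\le Cd^q$, and the moment condition follows from \eqref{eq:gauss} and Assumption~\ref{as:mu}. Also $|X|^2\le C(d+|x|^2)^q$, and $\max_i|x_i|^2\le C(d+\log n)$ with probability at least $1-1/n$. So when $n/d^q$ is large, $|(\widehat\EE-\EE_\mu)u^2|\le\delta'$ for all $u$.

Put $\bar u=\clip_B(u)$. The sets $\{|P|\le1\}$ and $\{\clip_1(P)\bar u\bar v>t\}$ are defined by fixed Boolean formulas in $O(1)$ polynomial inequalities. These have bounded degree in $O(d^q)$ parameters, so the sets have VC dimension $O(d^q)$ \cite{GJ}. By \cite[Section 8.3]{Ver} and the bounded differences inequality, their empirical and true probabilities differ uniformly by $O(\sqrt{d^q/n})$, with probability at least $1-e^{-d}$. This gives (i). Integrating over $t$ gives $|(\widehat\EE-\EE_\mu)[\clip_1(P)\bar u\bar v]|\le\delta'$.

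Taking $P=1$ and $v=u$, and using $\EE_\mu u^4\le C$, we obtain
\[
\widehat\EE(u-\bar u)^2\le\widehat\EE(u^2-\bar u^2)\le C/B^2+2\delta'.
\]
The same bound holds under $\mu$. By Cauchy--Schwarz, (ii) follows when $B$ is large and $\delta'$ is small. The sum in (iii) is at most $3\alpha B^2+C/B^2+2\delta'$, which is at most $\delta$ for suitable choices.
\end{proof}

\subsection{Formal Proof of Theorem \ref{thm:main}}\label{app:main}
\paragraph{Part (a)} We showed that $\cM\subseteq\cC_s$, which gives the upper bound. The lower bound follows from the minimality of $q$ and from $\dim\cM_d\ge d$.

\paragraph{Part (b): the constants} Let $K$ be as in Theorem~\ref{thm:compress}. Every residual $f-\hat f$ lies in the small model $\cM'$ of members of $\cM+\cC_K$ of degree at most $D$. By \eqref{eq:gauss}, there is $A_0\ge1$ such that every nonzero $P$ of degree at most $D$ satisfies
\begin{equation}\label{eq:ball}
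\mu\big(\|P\|/A_0<|P|\le A_0\|P\|\big)\ge0.9 .
\end{equation}
By Theorem~\ref{thm:compress}(a) for $\cM'$, there is $K'$ such that $\cW_{K'}$ contains every multiple of a member of $\cM'$ that has norm at most $2A_0$. Take $R$ from Proposition~\ref{prop:grow} for $K'$ and $\eta=1/(4A_0(K+1))$.

\Grow{} uses a fixed finite list of test polynomials $\psi(F,U)$, namely the monomials and the losses $(F-G(U))^2$. Given its labels $\tilde y_i$, it replaces $\psi(F,U)$ by the weights $\clip_A(\psi(\tilde y_i,U(x_i)))$, and $\EE_\mu$ by $\widehat\EE$. Choose $s$ so that $\cC_s$ contains $F$, $F^2+\sum_{w\in U}w^2$ and every $\psi(F,U)$, for all multiples $F$ of members of $\cM'$ and all possible lists $U$.

We choose below a large $A$, then a small $\delta$, then a large $K_0\ge2A_0$. Take $\alpha$ from Lemma~\ref{lem:unif}, and assume that its event holds. This event is uniform, so it covers residuals and features that depend on the sample.

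\paragraph{Part (b): the estimates} Let $e=\|f-\hat f\|$ at the start of a round. By \eqref{eq:ball} and Lemma~\ref{lem:unif}(i), at least a fraction $0.9-3\alpha>1/2$ of the numbers $|y_i-\hat f(x_i)|$ lie in $[e/A_0-\Delta,\ A_0e+\Delta]$. This is also true if $e=0$. Hence
\begin{equation}\label{eq:median}
e/A_0-\Delta\le\sigma\le A_0e+\Delta .
\end{equation}
Suppose that $e>K_0\Delta$. Then $e/(2A_0)\le\sigma\le2A_0e$, so $F=(f-\hat f)/\sigma$ lies in $\cW_{K'}$. Moreover, $|\tilde y_i-F(x_i)|\le2A_0/K_0$ for all but $\alpha n$ indices. For $u,v$ of degree at most $q$ and norm at most one, the error in estimating $\EE_\mu[\psi(F,U)uv]$ has three parts.
\begin{itemize}
\item \emph{Clipping.} By \eqref{eq:gauss}, $\|\psi(F,U)\|_4\le C$. So clipping changes the expectation by at most $C/A$.
\item \emph{Sampling.} With exact labels, the sampling error is at most $A\delta$, by Lemma~\ref{lem:unif}(ii).
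\item \emph{Label noise.} By Markov's inequality and Lemma~\ref{lem:unif}(i), $F^2+\sum_{w\in U}w^2\le C/\alpha$ at all but $2\alpha n$ inputs. So if $K_0$ is large, continuity of $\psi$ shows that the noise changes all but $3\alpha n$ weights by at most $\delta$. These weights contribute at most $\delta\,\widehat\EE|uv|\le\delta(\Lambda+\delta)$. The others contribute at most $2A\delta$, by Lemma~\ref{lem:unif}(iii).
\end{itemize}
The error is bilinear in $(u,v)$. By \eqref{eq:wick}, \eqref{eq:gauss} and Cauchy--Schwarz, replacing $uv$ by $u\diamond v$ multiplies the bound by at most $\sum_rq^r/r!$. The losses correspond to $u=v=1$. We can thus choose $A$, $\delta$ and $K_0$, in this order, so that every estimate has error at most $1/R$.

\paragraph{Part (b): contraction} Run each compression with failure probability $\theta/T$, and suppose that all succeed. Let $h=\hat f+\sigma\hat F$, which has degree at most $D$. By Theorem~\ref{thm:compress}(b), the error after the round is
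\[
e'\le(K+1)\|h-f\| .
\]
If $e>K_0\Delta$, Proposition~\ref{prop:grow} gives $\|h-f\|\le\sigma\eta\le2A_0\eta e$, so $e'\le e/2$.

Now let $e\le K_0\Delta$. Whatever the estimates are, $\|\hat F\|\le C$, because the features have norm at most one and $G$ comes from a fixed finite set. By \eqref{eq:median}, $\|h-f\|\le e+C\sigma\le C\Delta$, so $e'\le C\Delta$. If the algorithm stops at $\sigma=0$, then \eqref{eq:median} gives $e\le A_0\Delta$.

Thus every completed round has $e'\le\max\{e/2,C\Delta\}$. The initial error is $\|f\|$, which proves the bound. A call to \Grow{} forms $O(1)$ matrices of side $O(d^q)$ and decomposes them. In the Hermite basis each entry costs $O(n)$, so the call costs $O(nd^{2q})$. Evaluating $h$ costs $O(d^q)$, and Theorem~\ref{thm:compress}(b) gives the rest of the running time.

\paragraph{Part (c)} The semialgebraic set $\cM_d$ contains a connected analytic manifold of dimension $\dim\cM_d>n$. Draw $f$ from a smooth density on it, and fix the inputs and the coins of the estimator. The map $f\mapsto(f(x_i))_{i\le n}$ is analytic. Off a closed null set it has constant rank at most $n$, so locally it is a coordinate projection with fibers of positive dimension. The estimator is correct at no more than one point of each fiber, and hence only on a null set. Integrating over the inputs and coins shows that almost every $f$ is recovered with probability zero. \qed

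\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:agn}]
Put $\Delta^2=2\EE(y-f(x))^2/\alpha$. By Markov's inequality, $|y-f(x)|>\Delta$ has probability at most $\alpha/2$. By Hoeffding's inequality, this happens for at most $\alpha n$ samples, except with probability $e^{-\alpha^2n/2}\le1/d$. Apply Theorem~\ref{thm:main}(b), together with $\|f\|^2\le2\Lambda(\EE y^2+\EE(y-f(x))^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sphere}]
For each sample, draw an independent $\omega>0$ with $d\omega^2\sim\chi^2_d$. Then $z=\omega x$ is standard Gaussian. Let $g_j$ be the homogeneous part of $g$ of degree $j$. The rescaled label equals
\[
\omega^{2p}f(x)=\tilde f(z):=\sum_{j\le p}\big(|z|^2/d\big)^{p-j}g_j(z^\top A_1z,\dots,z^\top A_rz).
\]
This is a polynomial of degree at most $p$ in $r+1$ quadratic features. These polynomials form a model with $O(d^2)$ parameters, and $\|\tilde f\|$ is at most a constant times the spherical $L^2$ norm of $f$. Learn $\tilde f$ by Theorem~\ref{thm:main}, and return $x\mapsto\omega^{-2p}\hat f(\omega x)$ for one fresh $\omega$.

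The squared spherical norm of $\hat f(\omega\,\cdot)-\omega^{2p}f$ has mean $\|\hat f-\tilde f\|^2$. Also $\omega\ge1/C$ with probability $0.999$. By Markov's inequality, $T=O(1+\log(1/\eps))$ rounds suffice.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Let $E$ be the span of $m=(r+1)^2$ Gaussian vectors $z_1,\dots,z_m$. Draw $\binom{m+2p}{m}$ Gaussian points $v\in E$. The features of $\hat f$ are $\langle\nabla\hat f(v),x\rangle$ and $x^\top\nabla^2\hat f(v)x$. Almost surely, these points determine every polynomial of degree at most $2p$ on $E$. So for $\hat f=f$, the features span the gradients and Hessians of $f$ at all points of $E$.

Write $A_c=\sum_ic_iA_i$, $\mathbf p(z)=(z^\top A_iz)_{i\le r}$ and $L_j=\{A_cz_j:c\in\RR^r\}$. Let $L$ be a fixed subspace of dimension at most $r^2$. For each $c\ne0$, the condition $A_cz\in L$ has codimension at least $r$ in $z$. The directions $c$ form a family of dimension $r-1$, so almost every $z$ avoids all these conditions. By induction, $L_1,\dots,L_{r+1}$ are independent subspaces of dimension $r$. The other $r(r+1)$ vectors $z_j$ ensure that this remains true when the subspaces are viewed as linear forms on $E$.

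We claim that the gradients $\nabla f(z)$, $z\in E$, span $\sum_iA_iE$. They clearly lie in it. Let $w$ be orthogonal to all of them, and put $\lambda_i(z)=w^\top A_iz$. Then
\[
\sum_i\partial_ig(\mathbf p(z))\,\lambda_i(z)=0\qquad\text{on }E.
\]
On $E$, the span of the $\lambda_i$ has dimension at most $r$, so it meets some $L_j$ with $j\le r+1$ trivially. Hence the map on $E$ formed by $\mathbf p$ and a basis of this span is a submersion at $z_j$. Its coordinates are therefore algebraically independent. Since the $\partial_ig$ are linearly independent, every $\lambda_i$ vanishes on $E$. This proves the claim.

Finally,
\[
\nabla^2f(z)=2A_{\nabla g(\mathbf p(z))}+4\sum_{i,j}\partial_i\partial_jg(\mathbf p(z))\,(A_iz)(A_jz)^\top .
\]
For $z\in E$, the claim shows that the second term gives a quadratic form in the linear features. The vectors $\nabla g(\mathbf p(z))$, $z\in E$, span $\RR^r$, because $\mathbf p(E)$ has nonempty interior. So each $x^\top A_ix$ is exactly a quadratic polynomial in the features of $f$. The features depend linearly on $\hat f$, so the same polynomial gives the bound when $\|\hat f-f\|\le1$. Otherwise the zero polynomial does.
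\end{proof}

\end{document}
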